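\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Int}{\mathbf{Int}}
\newcommand{\Cl}{\mathbf{Cl}}
\newcommand{\KC}{\mathbf{KC}}
\newcommand{\BD}{\mathbf{BD}}
\newcommand{\Sm}{\mathbf{Sm}}
\newcommand{\Dum}{\mathbf{Dum}}
\newcommand{\wem}{\mathrm{wem}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\up}{{\uparrow}}
\newcommand{\jn}{^{\mathrm{j}}}
\newcommand{\sep}{^{\mathrm{s}}}
\newcommand{\Tab}[3]{\dfrac{#1}{#2}\,{\scriptstyle #3}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exactly Six Intermediate Logics Have Finite Schematic\\
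Tableau Calculi with the Weak Subformula Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the intermediate propositional logics that have a finite tableau or
sequent calculus with the weak subformula property. This property allows
negation, or any other one-variable formula, to be applied to subformulas. The
rules are arbitrary schemes with unrestricted contexts and no side conditions,
and the calculus must prove exactly the valid sequents. There are six such
logics: intuitionistic, classical and Jankov logic, the logic of depth two, and
the intersection and the join of the last two. For all the others, Dummett logic
included, the number of implications displayed in a rule cannot be bounded. Under
the same conditions, intuitionistic logic is the only intermediate logic with the
disjunction property that has a finite hypersequent calculus.
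\end{abstract}

\section{Introduction}

This paper determines which intermediate logics have a finite tableau calculus
with the subformula property when signs defined by formulas may be added freely.
Such a sign turns $A$ into $\T\theta(A)$ or $\F\theta(A)$, where $\theta$ is a
formula in one variable. The best known example is the sign $\F_c$ of~\cite{MMO},
for which $\F_cA$ means $\T\neg A$. We call \emph{weak subformulas} the formulas
$\theta(A)$, with $A$ a subformula, and their conjunctions and disjunctions.

Our calculi consist of schematic rules with unrestricted contexts and no side
conditions, and they must prove every valid sequent (or hypersequent) from its
weak subformulas. Cut is allowed, a rule may have several main formulas, and rules
need only be admissible. We write $\Int$ and $\Cl$ for intuitionistic and
classical logic, $\KC$ for the logic of the weak excluded middle, $\BD_n$ for the
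logic of frames with at most $n$ levels and $\Sm$ for $\KC+\BD_2$. We prove the
following.
\begin{enumerate}
\item A finite tableau calculus of this kind exists exactly for
\[
\Int,\qquad \KC\cap\BD_2,\qquad \KC,\qquad \BD_2,\qquad \Sm,\qquad \Cl .
\]
Infinitely many rules give no further logic, as long as the number of
implications displayed in a rule is bounded (Theorem~\ref{th:six}).
\item If a rule may also select and change the defined signs of whole contexts,
such a bound still forces the logic to be contained in $\KC$ or to contain
$\BD_2$. This excludes Dummett logic $\Dum$ (Theorem~\ref{th:signs}).
\item Apart from $\Int$, no logic with the disjunction property and no logic
contained in $\BD_4$ has a finite hypersequent calculus of this kind
(Theorem~\ref{th:hyper}). This covers the logics of Kreisel--Putnam, Scott,
Medvedev and Gabbay--de Jongh, and $\BD_n$ for $n\geq4$. The logic $\BD_3$ does
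have such a calculus.
\end{enumerate}

The question comes from Fiorino's paper~\cite{Fio}. Its calculi for $\Dum$ have
the subformula property, and each relies on a \emph{multiple premise rule}, which
handles arbitrarily many formulas at once. Rules of this sort occur
in~\cite{Son,AFM}, and~\cite{Fio} discusses the objections raised against them.
Its appendix also reports a referee's view that a suitable choice of language
always yields the subformula property. Two standard ways of changing the language
are to add signs and to pass to hypersequents, which works for $\Dum$~\cite{Avr}
and for $\BD_2$~\cite{CMS}. The results above set limits to both.

The closest negative results restrict the shape of the rules. Building on
Iemhoff~\cite{Iem19}, Akbar Tabatabai and Jalali~\cite{ATJ} derive Craig
interpolation from semi-analytic rules and focused axioms. This leaves at most
seven intermediate logics, $\Dum$ among them; see~\cite{GJK} for a recent account.
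Their rules have one main formula, but need not respect subformulas, so the two
settings are incomparable. Interpolation cannot yield our list: $\KC\cap\BD_2$
lacks it, and two of the seven logics that have it are excluded here. For
hypersequents, papers~\cite{CGT,Lau} describe what can be obtained by adding
\emph{structural} rules to the intuitionistic calculus, whereas we allow arbitrary
logical rules. More liberal forms of analyticity are studied in~\cite{BGL,CLR}.

The third result also characterizes $\Int$. {\L}ukasiewicz conjectured that $\Int$
is the only intermediate logic with the disjunction property, and Kreisel and
Putnam refuted this~\cite{KP}. The conjecture becomes true if Visser's rules are
required to be admissible~\cite{Iem01}. We show that it also becomes true if a
finite hypersequent calculus as above is required.

Our method is semantical. A rule that displays $k$ implications cannot tell the
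other implications from variables. Hence it cannot rule out a Kripke model that
looks like a model of the logic whenever only $k$ implications are inspected. We
use this to pass from small frames of the logic to larger ones, until all finite
trees are reached. The domains that we use come from Zakharyaschev's closed domain
condition~\cite{CZ}, in the form for monotone maps given in~\cite{BB}. Admissible
rules are treated by substitutions in the spirit of projective
unification~\cite{Ghi}. The six calculi themselves are simple and close to known
ones~\cite{Hos,AFM,CLR}; the contribution is the proof that no other logic has
one.

\section{Basic definitions and six tableau calculi with the weak subformula
property}

Formulas are built from variables, $\top$ and $\bot$ by $\land,\lor,\to$, and
$\neg A$ is $A\to\bot$. We write $A\equiv B$ for equivalence in $\Int$. A
\emph{logic} is a set $L$ with $\Int\subseteq L\subseteq\Cl$ that is closed under
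substitution and modus ponens. It has the \emph{disjunction property} if
$A\lor B\in L$ implies $A\in L$ or $B\in L$.

A \emph{frame} is a partial order, and an \emph{$L$-frame} is one that validates
$L$. We say that $x$ \emph{sees} $y$ if $x\leq y$, and $\up x$ is the set of
points that $x$ sees. The number of \emph{levels} is the size of a longest chain.
A \emph{p-morphism} is a monotone map $g$ with $g(\up x)=\up g(x)$ for all $x$.
The \emph{$m$-fork} consists of a root and $m$ maximal points above it. Put
\[
\wem(p)=\neg p\lor\neg\neg p,\qquad \bd(q,r)=q\lor(q\to r\lor\neg r).
\]
These formulas axiomatize $\KC$ and $\BD_2$. We use the following standard
facts~\cite{CZ}.
\begin{itemize}
\item $\Int$ is the logic of the finite trees, $\KC$ that of the finite rooted
frames with a greatest point, and $\BD_n$ that of the finite rooted frames with at
most $n$ levels.
\item Every extension of $\BD_2$ is the logic of a class of forks. The 0-fork
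gives $\Cl$ and the 1-fork gives $\Sm$.
\item If $A$ and $B$ share no variable, then $(L+A)\cap(L+B)=L+(A\lor B)$.
\item In the \emph{canonical model} of $L$, whose worlds are the prime
$L$-theories ordered by inclusion, a world forces exactly its members. Every
formula outside $L$ fails at some world.
\end{itemize}

By a \emph{set} we usually mean a finite set $S$ of signed formulas $\T A$ and
$\F A$. A world \emph{realizes} $S$ if it forces every $A$ with $\T A\in S$ and no
$A$ with $\F A\in S$. Put
\[
\varphi(S)=\bigwedge\{A:\T A\in S\}\to\bigvee\{A:\F A\in S\}.
\]
A \emph{node} of a tableau is a set. A node of a \emph{hypertableau} is a finite
family $N=S_1;\dots;S_m$ of sets, with
$\varphi(N)=\varphi(S_1)\lor\dots\lor\varphi(S_m)$. A node $N$ is
\emph{$L$-consistent} if $\varphi(N)\notin L$. Read upside down, tableaux and
hypertableaux are sequent and hypersequent proofs, with their usual
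interpretation.

A \emph{rule} has a premise $N_0$ and conclusions $N_1|\dots|N_n$, with $n\geq0$.
If $n=0$ it is a \emph{closing rule}. Each $N_i$ is a finite scheme built from
signed formula schemes and \emph{contexts} $\T\Gamma$ and $\F\Gamma$, where
$\Gamma$ is a variable for finite sets of formulas. Hypertableau rules may also
contain variables for families of sets. Every assignment to the variables gives an
instance; in particular, a context may contain a displayed formula. We abbreviate
$\T\Gamma,\F\Delta$ by $S$.

The \emph{rank} of a rule is the number of occurrences of $\to$ in it, negations
included. A \emph{calculus} is a set of rules. It is \emph{bounded} if their ranks
are bounded, so every finite calculus is bounded. A \emph{closed table} for $N$ is
a finite tree of rule instances with root $N$, in which every branch ends with a
closing rule. It is \emph{over} $\Sigma$ if all its formulas belong to $\Sigma$. A
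rule is \emph{correct} for $L$ if each instance with an $L$-consistent premise has
an $L$-consistent conclusion. This is admissibility, and it is automatic in a
calculus that closes exactly the $L$-inconsistent nodes.

The \emph{weak subformulas} of $N$ are obtained by $\land$ and $\lor$ from the
formulas $\theta(A)$, where $A$ is a subformula of $N$ and $\theta$ has at most
one variable. They are closed under subformulas. A calculus is \emph{weakly
analytic for $L$} if its rules are correct for $L$ and every $L$-inconsistent node
has a closed table over its weak subformulas.

\begin{remark}
Our negative proofs replace formulas one by one, and they use completeness only
for nodes whose sets have one $\F$-formula. So they apply equally to multisets, to
sequences and to single-succedent calculi.
\end{remark}

Figure~\ref{fig:base} gives the calculus $\mathbf I$, which consists of Fitting's
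rules~\cite{Fit} and cut. Figure~\ref{fig:extra} gives four more rules. The six
calculi are $\mathbf I$ for $\Int$, $\mathbf I+(kb)$ for $\KC\cap\BD_2$,
$\mathbf I+(k)$ for $\KC$, $\mathbf I+(b)$ for $\BD_2$, $\mathbf I+(k)+(b)$ for
$\Sm$, and $\mathbf I+(c)$ for $\Cl$.

\begin{figure}[ht]
\[
\begin{array}{|c|}\hline\\[-1ex]
\Tab{S,\T(A\land B)}{S,\T A,\T B}{}\quad
\Tab{S,\F(A\land B)}{S,\F A\,|\,S,\F B}{}\quad
\Tab{S,\T(A\lor B)}{S,\T A\,|\,S,\T B}{}\quad
\Tab{S,\F(A\lor B)}{S,\F A,\F B}{}\\[3ex]
\Tab{S,\T(A\to B)}{S,\F A\,|\,S,\T B}{}\qquad
\Tab{\T\Gamma,\F\Delta,\F(A\to B)}{\T\Gamma,\T A,\F B}{\F\to}\qquad
\Tab{S}{S,\T A\,|\,S,\F A}{\mathrm{cut}}\\[3ex]
\text{closing rules:}\qquad S,\T A,\F A\qquad S,\T\bot\qquad S,\F\top\\[1ex]\hline
\end{array}
\]
\caption{The calculus $\mathbf I$.}\label{fig:base}
\end{figure}

\begin{figure}[ht]
\[
\begin{array}{|c|}\hline\\[-1ex]
\Tab{\T\Gamma,\F\Delta,\F A,\F(A\to B)}{\T\Gamma,\T A,\T\neg B}{(b)}\qquad
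\Tab{\T\Gamma,\F\Delta,\F\neg C,\F\neg\neg C,\F A,\F(A\to B)}
    {\T\Gamma,\T A,\T\neg B}{(kb)}\\[3ex]
\text{closing rules:}\qquad (k)\ \ S,\F\neg A,\F\neg\neg A\qquad
(c)\ \ S,\F A,\F\neg A\\[1ex]\hline
\end{array}
\]
\caption{The additional rules.}\label{fig:extra}
\end{figure}

\section{Correctness and completeness}

\begin{proposition}\label{pr:positive}
Each of the six calculi is weakly analytic for its logic.
\end{proposition}

\begin{proof}
\emph{Correctness.} If a model realizes the premise of a rule of $\mathbf I$, it
realizes a conclusion at some world. Rules $(k)$ and $(c)$ are immediate. Suppose
that the root of a fork realizes the premise of $(b)$. A world that forces $A$ but
not $B$ differs from the root, so it is maximal and forces $\neg B$. A
$(\KC\cap\BD_2)$-consistent premise of $(kb)$ is not $\KC$-consistent. Hence it is
realized on a fork, and the same argument applies.

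\emph{Completeness.} Given $S$, let $\Sigma_0$ consist of its subformulas and
$\bot$, and let $\Sigma=\{A,\neg A,\neg\neg A:A\in\Sigma_0\}$. Call a set over
$\Sigma$ \emph{open} if it has no closed table over $\Sigma$, and suppose that $S$
is open. By cut, every open set extends to an open set that is \emph{complete},
that is, contains $\T A$ or $\F A$ for each $A\in\Sigma$. Take the complete open
sets as worlds, order them by inclusion of their $\T$-parts, and let $w\Vdash p$
iff $\T p\in w$. By the rules of $\mathbf I$ and induction on $A\in\Sigma$, we have
$w\Vdash A$ iff $\T A\in w$; rule $\F{\to}$ supplies the witnesses for false
implications. Fix a world $w\supseteq S$. We make two observations.

(1) If $w$ forces $\wem(p)$ for every variable $p$ of $S$, then $\up w$ has a
greatest point. Indeed, its maximal worlds agree on the variables, hence on
$\Sigma$, and so they coincide.

(2) If $(b)$ is present, or if $(kb)$ is present and $w$ refutes $\wem(p)$ for some
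variable $p$ of $S$, then $w$ still realizes $S$ in the fork formed by $w$ and the
maximal worlds above it. We show by induction that $w$ keeps its truth values on
$\Sigma$. Only the case $\F(A\to B)\in w$ needs an argument. If $\T A\in w$, then
$w$ is itself a witness. Otherwise the rule applies, and $\neg B\in\Sigma$. It
gives a world above $w$ that forces $A$ and $\neg B$, and any maximal world above
that one is a witness.

For $\KC$ use (1), for $\BD_2$ use (2), and for $\Sm$ use both. For
$\KC\cap\BD_2$ one of them applies. With $(c)$, all worlds of $\up w$ agree on the
variables, so $\up w=\{w\}$. In each case $S$ is realized on a frame of the logic.
\end{proof}

\begin{remark}\label{re:binary}
The restriction to one-variable formulas $\theta$ is essential
(compare~\cite{CLR}). Take $\Sigma=\Sigma_0\cup\{A\to B:A,B\in\Sigma_0\}$ and add
to $\mathbf I$ the closing rule $S,\F(A\to B),\F(B\to A)$. The sets
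$\{A\in\Sigma_0:w'\Vdash A\}$ with $w'\geq w$ then form a chain, and this chain is
a model of $S$. So we get a finite calculus for $\Dum$. The further closing rule
$S,\F A_1,\F(A_1\to A_2),\dots,\F(A_n\to A_{n+1})$ limits the chain to $n$ points.
Thus two variables already give infinitely many logics.
\end{remark}

\section{Handling a bounded number of implications}\label{sec:bounded}

In this section and the next we fix a logic $L$ and a bounded tableau or
hypertableau calculus that is weakly analytic for $L$. Let $k\geq1$ bound its
ranks.

Let $\Sigma$ be closed under subformulas and let $K$ be a set of implications of
$\Sigma$. A \emph{$K$-translation} is a map $A\mapsto A^*$ from $\Sigma$ to
formulas that, up to $\equiv$, commutes with $\top,\bot,\land,\lor$ and satisfies
$(A\to B)^*\equiv A^*\to B^*$ for $A\to B\in K$. The \emph{type} of a world $x$
under $*$ is $\{A\in\Sigma:x\Vdash A^*\}$. A subset $\tau$ of $\Sigma$
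\emph{satisfies} $S$ if it contains every $A$ with $\T A\in S$ and no $A$ with
$\F A\in S$.

\begin{lemma}\label{le:test}
Let $\cT$ be a family of subsets of $\Sigma$. Call a node over $\Sigma$
\emph{good} if each of its sets is satisfied by a member of $\cT$. Suppose that,
for every good $N$ and every $K$ with $|K|\leq k$, there is a $K$-translation such
that
\begin{enumerate}
\item[(a)] the type of every world of every Kripke model belongs to $\cT$;
\item[(b)] $N^*$ is $L$-consistent.
\end{enumerate}
Then every good node whose weak subformulas lie in $\Sigma$ is $L$-consistent.
\end{lemma}

\begin{proof}
Consider a rule instance over $\Sigma$ with good premise $N_0$ and conclusions
$N_1,\dots,N_n$. Let $K$ consist of the instances of the implications displayed in
the rule, and take $*$ for $N_0$ and $K$. Apply $*$ to the values of all variables
of the rule. By induction on the formula schemes, the new instance has premise
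$N_0^*$ and conclusions $N_i^*$, up to equivalence of formulas. By (b) and
correctness, some $N_i^*$ with $i\geq1$ is $L$-consistent. Each of its sets is
realized in some Kripke model, so $N_i$ is good by (a). Hence a good node has no
closed table over $\Sigma$, and the claim follows from weak analyticity.
\end{proof}

A finite rooted frame $X$ is \emph{repeatable} if $A_1\lor\dots\lor A_m\notin L$
whenever each $A_i$ is refutable on $X$. The case $m=1$ says that $X$ is an
$L$-frame. To treat both kinds of calculi together, we define the \emph{available}
frames. For a tableau calculus they are the finite rooted $L$-frames, and for a
hypertableau calculus they are the repeatable frames. In both cases they are
closed under p-morphic images.

We now describe the device that produces new available frames. The \emph{literals}
of a variable $c$ are $c^+=\neg\neg c$ and $c^-=\neg c$. A \emph{pattern} consists
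of
\begin{itemize}
\item a finite frame $P$ and a finite set $\cC$ of variables, called
\emph{colours};
\item for each $w\in P$ a set $\ell(w)$ with at most one literal of each colour,
such that $v\leq w$ implies $\ell(v)\subseteq\ell(w)$;
\item a family $\cD$ of antichains of $P$, called \emph{domains}.
\end{itemize}
A set of literals \emph{decides} $c$ if it contains $c^+$ or $c^-$. A \emph{top}
is a set $t$ with exactly one literal of each colour, and we put $\ell(t)=t$. The
frame $P^+$ is $P$ with all tops added as maximal points, where $w<t$ iff
$\ell(w)\subseteq t$. If $\cC=\emptyset$, there is exactly one top.

Let $\cD'\subseteq\cD$ and $\cC'\subseteq\cC$. A monotone map $f$ from a frame to
$P^+$ is \emph{$(\cD',\cC')$-faithful} if the following hold for every $x$:
\begin{enumerate}
\item[(F0)] $f(y)$ is a top for some $y\geq x$;
\item[(F1)] if $D\in\cD'$ and $f(x)$ sees a point of $D$, then $f(y)\in D$ for some
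$y\geq x$;
\item[(F2)] if $c\in\cC'$ and $\ell(f(x))$ does not decide $c$, then there are
$y,y'\geq x$ with $c^+\in\ell(f(y))$ and $c^-\in\ell(f(y'))$.
\end{enumerate}
Let $X$ be a rooted frame. The pattern is \emph{locally $X$} if, for every
$w\in P$ and all $\cD',\cC'$ of size at most $k$, some $(\cD',\cC')$-faithful map
$X\to P^+$ sends the root to $w$.

Next we encode a pattern by sets of signed formulas. Take new variables $z$, $s$,
$u_w$ for $w\in P$, and $a_D,b_D$ for $D\in\cD$. The variable $z$ marks the tops,
and $s$ is a switch that turns the description of the pattern on. Put
$e_D=a_D\to b_D$. Let $\At$ consist of all $u_w,a_D,b_D,e_D$ and all
$\lambda\lor z$, where $\lambda$ is a literal of a colour. For $w\in P$, let
$\at(w)\subseteq\At$ contain
\[
\begin{array}{ll}
u_v\ \text{ iff } v\leq w, & \lambda\lor z\ \text{ iff }\lambda\in\ell(w),\\[.5ex]
a_D\ \text{ iff } v\leq w\text{ for some }v\in D,\qquad &
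b_D\ \text{ iff } v<w\text{ for some }v\in D,\\[.5ex]
e_D\ \text{ iff $w$ sees no point of $D$}. &
\end{array}
\]
Then $v\leq w$ iff $\at(v)\subseteq\at(w)$. Since $D$ is an antichain, $w\in D$ iff
$\at(w)$ contains $a_D$ but not $b_D$. Call $U\subseteq\At$ \emph{excluded} if it
differs from every $\at(w)$. Let $\Phi$ consist of $\neg\neg z$, of all $z\to b_D$
and $z\to c^+\lor c^-$, and of the formulas
\[
s\land\bigwedge U\ \to\ z\lor\bigvee(\At\setminus U)\qquad(U\text{ excluded}),
\]
where empty conjunctions and disjunctions are omitted. Finally, put
\[
S_w=\T\Phi\ \cup\ \{\T s\}\ \cup\ \T\,\at(w)\ \cup\
\Bigl\{\F\Bigl(z\lor\bigvee(\At\setminus\at(w))\Bigr)\Bigr\}.
\]

A \emph{middle point} of a rooted frame is a point that is neither the root nor
maximal.

\begin{lemma}\label{le:consistent}
Let a pattern be locally $X$. Suppose that $X$ is available, has a middle point,
and has at least two maximal points if $\cC\neq\emptyset$. Then every node made of
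sets $S_w$ is $L$-consistent.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of weak subformulas of $\bigcup_wS_w$. For each $K$ of size
at most $k$ we define a $K$-translation. We then show that the family of all types
does not depend on $K$, and that every type occurs on $X$.

\smallskip\noindent\emph{Step 1: the translation.}
A \emph{colour formula} is a formula with exactly one variable, which is a colour.
Let $\cD'=\{D:e_D\in K\}$, and let $\cC'$ be the set of variables of the colour
formulas in $K$. Both sets have size at most $k$. Take new variables $q_D$ and
$q_c$, and put
\[
z^*=(\neg\neg z\to z)\land\bigwedge_{c\in\cC}(c^+\lor c^-),\qquad
p^*=p\lor z^*\quad\text{for }p=u_w,a_D,b_D,
\]
\[
e_D^*=\begin{cases}a_D^*\to b_D^*&\text{if }D\in\cD',\\
b_D^*\lor\bigl(q_D\land(a_D^*\to b_D^*)\bigr)&\text{otherwise,}\end{cases}
\qquad
h_c=\begin{cases}\top&\text{if }c\in\cC',\\
q_c\lor z^*&\text{otherwise.}\end{cases}
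\]
Up to $\equiv$, the five formulas $\bot,\ c^+,\ c^-,\ c^+\lor c^-,\ \top$ are
closed under all connectives. So, for a colour formula $A(c)$, the formula
$A(\neg\neg c)$ is equivalent to exactly one of them. Let $A^*$ be, respectively,
\[
\bot,\qquad c^+\land h_c,\qquad c^-\land h_c,\qquad (c^+\lor c^-)\land h_c,
\qquad\top .
\]
On the constants and on all remaining compound formulas, $*$ commutes with the
main connective. This defines $*$ on $\At$, and we finish by putting
\[
s^*=z^*\lor(s\land\delta),\qquad
\delta=\bigwedge_{U\text{ excluded}}
\Bigl(\bigwedge U^*\to z^*\lor\bigvee(\At\setminus U)^*\Bigr).
\]
On formulas in the single colour $c$, the map commutes with $\land$ and $\lor$ up
to $\equiv$, and also with $\to$ if $c\in\cC'$. Hence it is a $K$-translation.

Call $E$ \emph{dense} if $\neg E\equiv\bot$. The formula $z^*$ is a classical
tautology, so it is dense. It implies $s^*$ and every member of $\At^*$. By
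inspection, $A^*\equiv\top$ for every $A\in\Phi$.

\smallskip\noindent\emph{Step 2: reduction to basic formulas.}
The \emph{basic} formulas are $z,s,u_w,a_D,b_D,e_D$ and the literals of the
colours. We claim that for every $B\in\Sigma$ there is a formula $B^\circ$, built
from basic formulas by $\land,\lor,\top,\bot$ and independent of $K$, with
$B^*\equiv(B^\circ)^*$.

It suffices to consider $B=\theta(A)$ with $A$ a subformula of some $S_w$. The
claim is clear if $A$ has no variable or is a colour formula. Otherwise $A$
contains a variable that is not a colour. Then $\theta(A)^*=\theta(A^*)$, because
$\theta'(A)$ is never a colour formula or an $e_D$ when $\theta'$ is compound.
There are three cases. If $A=\neg z$, then $A^*\equiv\bot$. If $A\in\Phi$, then
$A^*\equiv\top$. In both cases $B^\circ$ is a constant. In the last case, $A$ is
built by $\land$ and $\lor$ from $z$, $s$ and members of $\At$. Then $z^*$ implies
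$A^*$, so $A^*$ is dense. The connectives act on $\bot,A^*,\top$ as in the
three-element Heyting algebra. So we can take $B^\circ$ among $\bot,A,\top$,
depending on $\theta$ alone.

Let the \emph{state} of a world $x$ be the set of basic $A$ with $x\Vdash A^*$. By
the claim, the state determines the type, in a way that does not depend on $K$.

\smallskip\noindent\emph{Step 3: the possible states.}
The state $\beta$ of any world of any model has one of three forms.
\begin{enumerate}
\item[(top)] $\beta$ consists of $z$, $s$, all $u_w,a_D,b_D,e_D$, and exactly one
literal of each colour.
\item[(on)] For some $w\in P$, $\beta$ consists of $s$, the basic members of
$\at(w)$, and $\ell(w)$.
\item[(off)] $\beta$ contains neither $z$ nor $s$, and contains at most one literal
of each colour. If $b_D\in\beta$ then $e_D\in\beta$, and if $a_D,e_D\in\beta$ then
$b_D\in\beta$.
\end{enumerate}
Indeed, a world that forces $z^*$ has a state of the first form. A world that
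forces $s^*$ but not $z^*$ forces $\delta$. So $\{A\in\At:x\Vdash A^*\}$ is not
excluded, and the state has the second form. The other worlds have states of the
third form.

\smallskip\noindent\emph{Step 4: every set $\beta$ of these forms is the state of
the root in some model on $X$.}

(top) Make $z$ true everywhere and give each colour the required constant value.

(on) Let $f:X\to P^+$ be $(\cD',\cC')$-faithful and send the root to $w$. Make $s$
true everywhere, and at a point $x$ make
\begin{itemize}
\item $z$ true iff $f(x)$ is a top;
\item $p=u_v,a_D,b_D$ true iff $f(x)$ is a top or $p\in\at(f(x))$;
\item $q_D$ true iff $f(x)$ sees no point of $D$;
\item $c$ true iff $c^+\in\ell(f(x))$, and $q_c$ true iff $\ell(f(x))$ decides $c$.
\end{itemize}
This valuation is persistent. By (F0), $\neg\neg z$ holds everywhere, and $f$ is
constant above a point sent to a top. So $z^*$ holds exactly where $z$ does.

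Next, $x\Vdash\lambda^*$ iff $\lambda\in\ell(f(x))$. This is clear for a colour
that $\ell(f(x))$ decides. For an undecided colour $c$, the translations of both
literals fail: by (F2) if $c\in\cC'$, and because $h_c$ fails otherwise.

The points that force $a_D^*$ but not $b_D^*$ are exactly those sent into $D$. So
$e_D^*$ holds at $x$ if $f(x)$ sees no point of $D$. If $f(x)$ sees one, then
$e_D^*$ fails: by (F1) if $D\in\cD'$, and because $b_D^*$ and $q_D$ fail otherwise.

Thus $\{A\in\At:x\Vdash A^*\}=\at(f(x))$ whenever $f(x)\in P$. Hence $\delta$ and
$s^*$ hold everywhere, and the root has the required state.

(off) Make $z$ true exactly at the maximal points and $s$ true nowhere. Make each
of $u_v,a_D,b_D$ true everywhere if it belongs to $\beta$, and false everywhere
otherwise, with one exception: if $e_D\notin\beta$, then $a_D$ is true at all
points other than the root. Make $q_D$ true everywhere. If $\beta$ decides $c$,
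give $c$ that constant value and make $q_c$ true everywhere. Otherwise make $c$
true at exactly one maximal point and $q_c$ true nowhere.

Again $z^*$ holds exactly where $z$ does. If $e_D\in\beta$, then $a_D^*\to b_D^*$
holds everywhere. If $e_D\notin\beta$, then $b_D\notin\beta$, and a middle point
forces $a_D^*$ but not $b_D^*$. If $\beta$ does not decide $c$, then the root
forces neither $c^+$ nor $c^-$, because there are at least two maximal points. So
the root has state $\beta$.

\smallskip\noindent\emph{Step 5: conclusion.}
Let $\cT$ be the family of types determined by the sets listed in Step~3. It does
not depend on $K$, and it satisfies condition (a) of Lemma~\ref{le:test}. If $S$ is
a set of a good node, then $\varphi(S^*)$ is refutable on $X$ by Step~4. As $X$ is
available, condition (b) holds. Finally, $S_w$ is satisfied by the type of the
state (on) for $w$. So Lemma~\ref{le:test} applies.
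\end{proof}

It remains to extract a frame from consistency. Let $x$ be a world of the
canonical model of $L$. A p-morphism from $\up x$ onto a finite frame $G$ is
\emph{definable} if the preimage of every upward closed set is the truth set in
$\up x$ of a formula. In that case, for each $A$ refutable on $G$, pulling back the
refuting valuation gives a substitution $\sigma$ with $x\nVdash\sigma A$. In
particular, $G$ is an $L$-frame.

Suppose that $P$ has a root $\rho$. A \emph{realization} of the pattern is a
$(\cD,\cC)$-faithful map $f$ from a rooted frame, possibly infinite, that sends the
root and no other point to $\rho$. The pattern \emph{yields} a finite rooted frame
$G$ if for every realization $f$ there is a monotone $\pi:P^+\to G$ such that
$\pi\circ f$ is a p-morphism onto $G$.

\begin{proposition}\label{pr:key}
Let a rooted pattern be locally $X$ and yield $G$, where $X$ is available and has a
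middle point. Suppose either that $X$ has at least two maximal points, or that
$\cC=\emptyset$ and the calculus is a tableau calculus. Then $G$ is available.
\end{proposition}

\begin{proof}
Let $A_1,\dots,A_m$ be refutable on $G$, where $m=1$ for a tableau calculus. We
must show that $A_1\lor\dots\lor A_m\notin L$. Form the disjoint union of $m$
copies of $P$, with roots $\rho_1,\dots,\rho_m$, and replace each domain by the
union of its copies. If $m>1$, add colours $d_1,\dots,d_m$, and add $d_i^+$ and all
$d_j^-$ with $j\neq i$ to the labels of the $i$-th copy. The new pattern is still
locally $X$.

By Lemma~\ref{le:consistent}, the node $S_{\rho_1};\dots;S_{\rho_m}$ is
$L$-consistent. So the canonical model has a world $x_0$ and worlds $x_i\geq x_0$
that realize $S_{\rho_i}$. The union of a chain of prime theories is prime, so by
Zorn's lemma we may take $x_i$ maximal among the worlds that realize $S_{\rho_i}$.

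Every $y\geq x_i$ forces $s$ and $\Phi$. If $y\Vdash z$, the literals forced at $y$
form a top, which we call $f(y)$. Otherwise the members of $\At$ forced at $y$ form
a set $\at(w)$, and we put $f(y)=w$. In both cases $\ell(f(y))$ is the set of
literals forced at $y$. It follows that $f$ is monotone. We have $f(x_i)=\rho_i$,
and by maximality no other point is sent to $\rho_i$.

Condition (F0) follows from $\neg\neg z$. For (F1), suppose that $f(y)$ sees a
point of $D$. Then $y\nVdash e_D$, so some $y'\geq y$ forces $a_D$ but not $b_D$.
By $z\to b_D$ we have $y'\nVdash z$, and so $f(y')\in D$. Condition (F2) holds
because a world that forces neither $\neg c$ nor $\neg\neg c$ sees worlds that
force each of them. Thus, forgetting the colours $d_j$, the map $f$ is a
realization of the original pattern.

The preimage of $\up w$ under $f$ is defined by
$(u_w\lor z)\land\bigwedge\ell(w)$, and that of a top $t$ by $z\land\bigwedge t$.
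Since $\pi$ is monotone, $\pi\circ f$ is a definable p-morphism from $\up x_i$ onto
$G$. Choose $\sigma_i$ with $x_i\nVdash\sigma_iA_i$. If $m=1$ we are done.
Otherwise put $\sigma(p)=\bigvee_i(d_i^+\land\sigma_i(p))$. On $\up x_i$ this
substitution agrees with $\sigma_i$. Hence
$x_0\nVdash\sigma(A_1\lor\dots\lor A_m)$.
\end{proof}

\section{From small frames to all finite trees}

Three small frames govern the classification. The first is the three-point chain
$C_3$. The second, $Y$, is the 2-fork with a new root below it. The third, $Z$, is
the 2-fork with a new point above one of its maximal points. Each has exactly one
middle point.

\begin{lemma}\label{le:ZY}
If $Z$ is available, then so is $Y$.
\end{lemma}

\begin{proof}
Let $P$ be a fork with root $\rho$ and leaves $v_1,\dots,v_{k+1}$. Take colours
$c_1,\dots,c_{k+1}$, labels $\ell(\rho)=\emptyset$ and
$\ell(v_j)=\{c_i^-:i\neq j\}$, and the single domain $\{v_1,\dots,v_{k+1}\}$.

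The pattern is locally $Z$. For $w=v_j$, take a p-morphism from $Z$ onto the 2-fork
$\up v_j\subseteq P^+$. For $w=\rho$, choose $j$ with $c_j\notin\cC'$. Send the
middle point to $v_j$, the point above it to the top with all literals negative,
and the other maximal point to the top with all literals positive.

The pattern yields $Y$. By (F1), the image of a realization contains some $v_j$.
Let $\pi$ send $\rho$ to the root and $v_j$ to the middle point. The label of every
other point of $P^+$ decides $c_j$, and we send the point to one of the two maximal
points accordingly. By (F2), $\pi\circ f$ is a p-morphism. Now apply
Proposition~\ref{pr:key}.
\end{proof}

For a finite tree $R$, let $R\jn$ be $R$ with one new greatest point, and let
$R\sep$ be $R$ with a separate new point above each leaf. We call the new points
\emph{caps}. Let $R_{m,h}$ be the full $m$-ary tree with $h$ levels, where
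$m\geq2$. A tree $R$ with at most $h$ levels and at most $m$ points is a p-morphic
image of $R_{m,h}$. The map extends to p-morphisms from $R_{m,h}\jn$ onto $R\jn$
and from $R_{m,h}\sep$ onto $R\sep$.

The next two lemmas have two versions. The \emph{separate} version holds for both
kinds of calculi. The \emph{joint} version is stated for tableau calculi, and its
patterns have no colours.

\begin{lemma}\label{le:width}
If $Y$ is available, then so is every $R_{m,2}\sep$. For a tableau calculus, if
$C_3$ is available, then so is every $R_{m,2}\jn$.
\end{lemma}

\begin{proof}
Choose $n\geq2km$ with $n^{2k}(n+1)^{4k}<2^n$. Let $P$ be a fork with root $\rho$
and one leaf $v_J$ for each $J\subseteq\{1,\dots,n\}$ of size $2k$. The domains are
$D_i=\{v_J:i\in J\}$, for $1\leq i\leq n$.

In the separate version, take colours $c_1,\dots,c_n$. Choose vectors
$\varepsilon_J\in\{+,-\}^n$ such that any two differ in more than $4k$ places. They
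can be chosen one after another, since at most $n^{2k}$ are needed and each rules
out at most $(n+1)^{4k}$ vectors. Put $\ell(\rho)=\emptyset$ and
$\ell(v_J)=\{c_i^{\varepsilon_J(i)}:i\notin J\}$. For $J\neq J'$ the vectors differ
outside $J\cup J'$, so no top lies above two leaves.

Given $\cD'$ and $\cC'$, let $J$ be the index of $w$ if $w$ is a leaf. If $w=\rho$,
let $J$ contain the indices of all members of $\cD'$ and $\cC'$. Send the root of
$Y$ (or of $C_3$) to $w$ and the middle point to $v_J$. Send the maximal points of
$Y$ to the two extensions of $\ell(v_J)$ that are entirely positive and entirely
negative on $J$ (or the maximal point of $C_3$ to the only top). This map is
$(\cD',\cC')$-faithful. So the pattern is locally $Y$ (or locally $C_3$).

The image of a realization $f$ meets every $D_i$. Hence it contains at least
$n/2k\geq m$ leaves. Let $\pi$ send $\rho$ to the root of $R_{m,2}$, and the leaves
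of $P$ to leaves in such a way that those in the image of $f$ cover all $m$ of
them. Send a top above $v_J$ to the cap above $\pi(v_J)$, and any other top to any
cap. Then $\pi$ is monotone, and $\pi\circ f$ is a surjective p-morphism by (F0).
Apply Proposition~\ref{pr:key}.
\end{proof}

\begin{lemma}\label{le:height}
Let $h\geq2$. If all the frames $R_{m,h}\sep$ are available, then so are all the
frames $R_{m,h+1}\sep$. For a tableau calculus, the same holds for $R_{m,h}\jn$ and
$R_{m,h+1}\jn$.
\end{lemma}

\begin{proof}
Fix $m$. Let $P$ consist of a root $\rho$ below disjoint copies $Q_{i,j}$ of
$R_{m,h}$, for $1\leq i\leq m$ and $1\leq j\leq3k+1$. Let $v_{i,j}$ be the root of
$Q_{i,j}$, and call the other points of the copies \emph{high}. Since $h\geq2$, all
leaves of $P$ are high. The domains are the singletons of the high points and the
sets $E_i=\{v_{i,1},\dots,v_{i,3k+1}\}$. In the separate version, take a colour
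$c_v$ for each $v\neq\rho$ and put
\[
\ell(w)=\{c_v^+:v\leq w\}\cup\{c_v^-:v\text{ and }w\text{ are incomparable}\}.
\]
Thus $\ell(w)$ leaves $c_v$ undecided exactly when $w<v$.

\emph{The local condition.} Let $w$, $\cD'$ and $\cC'$ be given. Form a set $H$ as
follows. For each singleton in $\cD'$, take its element. For each $c_v\in\cC'$,
take a leaf in $\up v$ and a leaf in $\up v'$, where $v'$ is a sibling of $v$. Then
$H$ consists of at most $3k$ high points. So for each $i$ some copy $Q_{i,j(i)}$ is
disjoint from $H$. Put
\[
R=\begin{cases}\{w\}\cup(H\cap\up w)&\text{if }w\neq\rho,\\
\{\rho\}\cup H\cup\{v_{1,j(1)},\dots,v_{m,j(m)}\}&\text{if }w=\rho.\end{cases}
\]
With the induced order, $R$ is a tree with root $w$ and at most $h$ levels. For
$w=\rho$ this is because the points $v_{i,j(i)}$ are leaves of $R$, while a chain
contains at most $h-1$ high points.

Extend the inclusion $R\subseteq P$ by sending each cap of $R$ to a top above the
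leaves of $R$ that it covers. This gives (F0). Condition (F1) for singletons, and
condition (F2), hold by the choice of $H$. The only point outside $E_i$ that sees a
point of $E_i$ is $\rho$, and for it we have added $v_{i,j(i)}$. So the map is
$(\cD',\cC')$-faithful. It remains so after composition with a p-morphism from the
capped tree $R_{|P|,h}$. Hence the pattern is locally $R_{|P|,h}\sep$, or locally
$R_{|P|,h}\jn$ in the joint version.

\emph{The frame that is yielded.} Let $\pi$ send $\rho$ to the root of $R_{m,h+1}$,
and send each $Q_{i,j}$ isomorphically onto the $i$-th immediate subtree. In the
joint version, send the top to the cap. In the separate version, incomparable
points of $P$ have conflicting labels. So there is a greatest point $w_t\in P$
below each top $t$, and we send $t$ to a cap above $\pi(w_t)$. The map $\pi$ is
monotone.

Let $f$ be a realization and let $f(x)\in Q_{i,j}$. Every point strictly above
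$f(x)$ in $P$ is high, so $x$ sees a preimage of it by (F1). By (F0), a preimage of
a leaf $l$ sees a point sent to a top above $l$, and $\pi$ sends that top to the
cap above $\pi(l)$. Finally, for each $i$ the root sees a point sent into $E_i$. So
$\pi\circ f$ is a p-morphism onto the capped tree $R_{m,h+1}$. Apply
Proposition~\ref{pr:key}.
\end{proof}

\begin{proposition}\label{pr:collapse}
(i) If $Y$ or $Z$ is available, then $L=\Int$.
(ii) For a tableau calculus, if $C_3$ is an $L$-frame, then $L\subseteq\KC$.
\end{proposition}

\begin{proof}
(i) By Lemmas~\ref{le:ZY}--\ref{le:height}, $R\sep$ is available for every finite
tree $R$. Its p-morphic image $R$ is therefore an $L$-frame.

(ii) By Lemmas~\ref{le:width} and~\ref{le:height}, every $R\jn$ is an $L$-frame. A
finite rooted frame with a greatest point is a p-morphic image of $R\jn$, where $R$
is its unravelling.
\end{proof}

Forks have no middle point, so they need a separate argument. We use Erd\H{o}s's
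theorem~\cite{Erd}: for all $k$ and $m$ there is a finite graph with chromatic
number at least $m$ and no cycle of length at most $k$.

\begin{proposition}\label{pr:forks}
For a tableau calculus, if the 2-fork is an $L$-frame, then every fork is an
$L$-frame.
\end{proposition}

\begin{proof}
Take such a graph for $m\geq3$, regard its vertices as variables, and fix a vertex
$c_0$. Let $S$ consist of $\F\,\wem(c_0)$, of $\T\neg(c\land d)$ for all edges $cd$,
and of $\T(\wem(c)\to\wem(d))$ for all vertices $c,d$. Let $M$ be the model on a
fork that has, for each independent set $I$, one maximal point forcing exactly the
variables in $I$. Its root realizes $S$. Let $\Sigma$ be the set of weak
subformulas of $S$, and let $\cT$ consist of the sets $\{A\in\Sigma:x\Vdash A\}$
with $x\in M$.

We verify the hypothesis of Lemma~\ref{le:test}. If a good set is realized at a
maximal point of $M$, translate each formula by its truth value there, $\top$ or
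$\bot$. Conditions (a) and (b) are then clear.

Suppose that it is realized at the root. The truth sets in $M$ of
$\bot,c^+,c^-,\wem(c),\top$ form a five-element Heyting algebra $H_c$. The truth
set of each subformula of $S$ lies in some $H_c$, and all the formulas $\wem(c)$
have the same truth set. Hence, for each implication of $\Sigma$, the truth sets of
its two sides lie in a single $H_c$. Choose such a vertex $c$ for each member of
$K$. The chosen vertices induce a forest, so they split into two independent sets
$I$ and $I'$.

Let $g$ map the 2-fork to $M$, sending the root to the root and the maximal points
to $I$ and $I'$. Make a variable $p$ true at just one maximal point of the 2-fork.
Then the formulas $\bot,p^+,p^-,\wem(p),\top$ name its five upward closed sets, and
this naming respects all connectives up to $\equiv$. Let $A^*$ be the name of the
preimage under $g$ of the truth set of $A$. The map $g^{-1}$ preserves unions and
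intersections, and it is an isomorphism on $H_c$ for each chosen $c$. So $*$ is a
$K$-translation. Any world of any model agrees on the five formulas with some point
of the 2-fork, which gives (a). The root of the 2-fork realizes the translated set,
which gives (b).

Thus $S$ is $L$-consistent. Let $x$ be maximal among the worlds of the canonical
model that realize $S$. Every $y>x$ forces $\wem(c_0)$, and hence every $\wem(c)$.
The set $I(y)=\{c:y\Vdash c^+\}$ is independent, and it is constant on $\up y$. The
world $x$ forces no $\wem(c)$, so the sets $I(y)$ cover the graph, and there are at
least $m$ of them. Send $x$ to a root and each $y>x$ to $I(y)$. This is a p-morphism
onto a fork with at least $m$ maximal points, and conjunctions of literals show
that it is definable. Smaller forks are p-morphic images of this one.
\end{proof}

\section{The classification}

We need a standard kind of fact about omitted frames, and we include its proof.

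\begin{lemma}\label{le:omit}
Let $L$ be any logic.
(i) If $\bd(q,r)\notin L$, then $C_3$ is an $L$-frame.
(ii) If $\wem(p)\lor\bd(q,r)\notin L$, then $Y$ or $Z$ is an $L$-frame.
\end{lemma}

\begin{proof}
Let $x$ refute the formula in the canonical model. In each case we give a definable
p-morphism on $\up x$.

(i) Send the worlds that refute $\bd(q,r)$ to the root, those that force
$r\lor\neg r$ to the maximal point, and the others to the middle point.

(ii) Suppose first that some $x'>x$ refutes $\wem(p)$. Choose $A\in x'\setminus x$
and put $B=A\lor(A\to\wem(p))$, so that $x\nVdash B$. Send the worlds that refute
$B$ to the root of $Y$, and those that force $B$ but not $\wem(p)$ to the middle
point. Send those that force $p^+$ to one maximal point and those that force $p^-$
to the other.

Otherwise every $y>x$ forces $p^+$ or $p^-$. Some $y>x$ refutes $r\lor\neg r$; let
$\lambda$ be the literal of $p$ that it forces. Send $x$ to the root of $Z$. Send
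the worlds that force $\lambda$ but not $r\lor\neg r$ to the middle point, and
those that force both to the point above it. Send the remaining worlds to the other
maximal point.
\end{proof}

\begin{theorem}\label{th:six}
For an intermediate logic $L$ the following are equivalent:
\begin{enumerate}
\item $L$ has a finite weakly analytic tableau calculus;
\item $L$ has a bounded weakly analytic tableau calculus;
\item $L$ is one of $\Int$, $\KC\cap\BD_2$, $\KC$, $\BD_2$, $\Sm$, $\Cl$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:positive}, (3) implies (1), and (1) clearly implies (2).
Assume (2), with $L\neq\Int$. By Proposition~\ref{pr:collapse}(i), neither $Y$ nor
$Z$ is an $L$-frame. So $\wem(p)\lor\bd(q,r)\in L$ by Lemma~\ref{le:omit}, and
\[
L=(L+\wem)\cap(L+\bd).
\]
The logic $L+\bd$ is determined by the forks that are $L$-frames. By
Proposition~\ref{pr:forks}, it is $\Cl$, $\Sm$ or $\BD_2$. This settles the case
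$\bd\in L$.

Otherwise $C_3$ is an $L$-frame, and $L+\wem=\KC$ by
Proposition~\ref{pr:collapse}(ii). The 1-fork is then an $L$-frame, so $L+\bd$ is
$\Sm$ or $\BD_2$. Hence $L$ is $\KC$ or $\KC\cap\BD_2$.
\end{proof}

Tableau rules often keep all the formulas that carry one sign, or change the sign
of all of them. To cover this, allow \emph{sign-changing contexts}
$\T\theta(\Gamma)$ and $\F\theta(\Gamma)$, where $\theta$ has at most one variable
and $\theta(\Gamma)=\{\theta(B):B\in\Gamma\}$. The implications of $\theta$ are not
counted in the rank.

\begin{theorem}\label{th:signs}
If $L$ has a bounded weakly analytic tableau calculus with sign-changing contexts,
then $L\subseteq\KC$ or $\BD_2\subseteq L$. In particular, there is no such
calculus for $\Dum$, for the logic of a finite chain with at least three points, or
for $\BD_n$ with $n\geq3$.
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{le:test} works for these rules whenever the translation is
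defined on all formulas and satisfies $\theta(B)^*=\theta(B^*)$. Consider the
translation of Lemma~\ref{le:consistent} for a pattern without colours, and let it
fix all other variables. It commutes with the main connective of every compound
formula except the formulas $a_D\to b_D$. These have two distinct variables as
their sides, so they are not of the form $\theta_1(B)\to\theta_2(B)$. Hence the
translation has the required property.

Proposition~\ref{pr:collapse}(ii) uses only patterns without colours, so it remains
true. The first claim now follows from Lemma~\ref{le:omit}(i). Each logic in the
list has $C_3$ as a frame and is not contained in $\KC$.
\end{proof}

\section{Handling hypersequents}

\begin{theorem}\label{th:hyper}
Let $L$ have a bounded weakly analytic hypertableau calculus. If $L$ has the
disjunction property, or if $L\subseteq\BD_4$, then $L=\Int$.
\end{theorem}

\begin{proof}
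By Proposition~\ref{pr:collapse}(i), it suffices to show that $Y$ or $Z$ is
repeatable.

Suppose that $L$ has the disjunction property. Then $r\lor\neg r\notin L$. So $L$
contains none of $\neg p$, $\neg\neg p$, $q$ and $q\to r\lor\neg r$, and therefore
it does not contain $\wem(p)\lor\bd(q,r)$. By Lemma~\ref{le:omit}, $Y$ or $Z$ is an
$L$-frame. By the disjunction property, every finite rooted $L$-frame is
repeatable.

Suppose that $L\subseteq\BD_4$, and let $A_1,\dots,A_m$ be refutable on $Y$. Put a
new root, forcing no variable, below $m$ refuting models. The result has four
levels and refutes $A_1\lor\dots\lor A_m$. So $Y$ is repeatable.
\end{proof}

The number four cannot be lowered.

\begin{proposition}
$\BD_3$ has a finite weakly analytic hypertableau calculus.
\end{proposition}

\begin{proof}
Add a variable $\cN$ for families of sets to the premise and conclusions of each
rule of $\mathbf I$. Add also the rule
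\[
\dfrac{\cN;\ S,\F C;\ \T\Gamma,\F\Delta,\T C,\F A,\F(A\to B)}
      {\cN;\ \T\Gamma,\T A,\T\neg B}\,,
\]
where $S$ is independent of $\Gamma$ and $\Delta$. A node is $\BD_3$-consistent iff
its sets are realized at worlds of one rooted model with at most three levels. In
such a model, a world that forces $C$ is not the root if $C$ fails somewhere. So
the argument for $(b)$ shows that the new rule is correct.

Let a node have no closed table over $\Sigma$, defined as in
Proposition~\ref{pr:positive}. Extend it to a maximal node over $\Sigma$ with this
property. Whenever a rule applies to sets of the maximal node, one of the resulting
sets belongs to it. As before, its complete sets form a model in which $w\Vdash A$
iff $\T A\in w$, for $A\in\Sigma$, and each of its sets extends to a world.

If $w$ is not the least world, then $\T C\in w$ and $\F C\in w'$ for some $C$ and
$w'$. The new rule then gives the conclusion of observation (2) for $w$: it keeps
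its truth values on $\Sigma$ in the fork formed with the maximal worlds above it.
Put a root below disjoint copies of all these forks. If there is a least world,
give the root its variables; by induction, the root then agrees with it on
$\Sigma$. Otherwise let the root force no variable. The resulting model has at most
three levels and realizes every set of the node.
\end{proof}

\section{Conclusions}

Among schematic tableau calculi with the weak subformula property, rules that
display arbitrarily many implications are necessary for all intermediate logics but
six. For Dummett logic they remain necessary when defined signs can be changed
throughout a context. So the multiple premise rules of~\cite{Son,AFM,Fio} reflect a
property of the logic. Hypersequents remove the need for such rules in Dummett
logic, but in no proper extension of $\Int$ with the disjunction property.

The results do not cover side conditions, or calculi that are complete only for
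single formulas. Nor do they cover signs that no intuitionistic formula defines,
such as the next-world signs of the first calculus of~\cite{Fio}.

Two questions remain. Theorem~\ref{th:signs} gives only a necessary condition, and
we have not determined the exact list for sign-changing contexts. Also, by
Remark~\ref{re:binary}, formulas $\theta$ in two variables give infinitely many
logics. We do not know whether a proper extension of $\Int$ with the disjunction
property can have a finite calculus when a fixed finite set of formulas in several
variables may be applied to subformulas.

\end{document}
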